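\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title[One-Cut Distributions of Semicircular Random Variables]
{On One-Cut Distributions of $\C^n$-valued Semicircular Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a probability measure with density $h(x)\sqrt{4-x^2}/2\pi$, where $h$ is positive and analytic on $[-2,2]$. We determine when it is the distribution, for some $n$ and some state, of a $\C^n$-valued semicircular random variable whose variance matrix is irreducible but not necessarily symmetric. Equivalently, we determine when it is the spectral measure at the root of a weighted tree with finitely many mutually reachable cone types. The Cauchy transform must be algebraic and satisfy three conditions along the two real arcs of its Riemann surface that leave the physical sheet at $\pm2$. These conditions are also sufficient. For rational $h$ and arbitrary variance matrices, the criterion is that $h$ has no real zero before its first pole on either side of $[-2,2]$. That condition is also necessary for such a measure to be the distribution of a matrix-valued semicircular random variable with respect to the normalized trace.
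\end{abstract}

\maketitle

\section{Introduction}

Operator-valued semicircular random variables arose in Voiculescu's central limit theorem for freeness with amalgamation \cite{Vo}. Shlyakhtenko \cite{Sh} showed that Gaussian band matrices converge to such variables over commutative algebras. Over $\C^n$, a semicircular random variable is determined by a mean $a\in\R^n$ and a variance matrix $W$ with nonnegative entries. Its Cauchy transform solves the vector Dyson equation
\begin{equation}\label{eq:vde}
\frac1{g_i(z)}=z-a_i-\sum_{j=1}^nW_{ij}\,g_j(z)\qquad(1\le i\le n).
\end{equation}
The same system describes the Green functions of a weighted rooted tree with finitely many cone types \cite{NW,KLW}. Substituted into itself, it expands $g_i$ as a branched continued fraction with finitely many different tails.

Soltanifar \cite{Sol} asked which probability measures occur as scalar distributions of operator-valued semicircular random variables. He proved that every compactly supported measure occurs, with respect to a pure state, if the algebra may be infinite dimensional; compare the Gaussianization of Accardi and Bo\.zejko \cite{AB}. His solution is an infinite system \eqref{eq:vde}, in which $W$ is a weighted shift and the $g_i$ are the tails of the Jacobi continued fraction. It reduces to a finite system only if that fraction terminates or is eventually periodic, and then the Cauchy transform is rational or quadratic. We ask what can be represented when $n$ is finite and the fraction may branch.

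The direct problem is well studied. The solution of \eqref{eq:vde} is algebraic; see \cite{SS,An} for more general results of this kind. Its singularities were classified by Ajanki, Erd\H os and Kr\"uger \cite{AEK} for a large class of symmetric variances, and Huang, Su and Xu \cite{HSX} have developed the theory without symmetry. The closest model for the inverse problem is Soittola's description of positive rational series by their dominant poles \cite{Soi}. For positive algebraic systems, Banderier and Drmota \cite{BD} found a restriction on the exponent at the dominant singularity. It excludes no measure with square-root edges.

We solve the inverse problem for irreducible $W$ and \emph{regular} measures, those whose density is a positive analytic multiple of the semicircle density. The answer depends on the continuation of the Cauchy transform $G_\mu$ beyond its physical sheet. Follow $G_\mu(z)$ from $+\infty$ down to the edge $z=2$ and through the branch point there. If $G_\mu$ is algebraic, this path continues as a real arc of its Riemann surface, and we follow it until $z$ is infinite. There is a second arc at $-2$. Theorem \ref{th:main} says that $\mu$ occurs if and only if $G_\mu$ is algebraic and, on both arcs, $z$ stays outside $[-2,2]$ while the continued function differs from $G_\mu(z)$ and is $O(z)$. There is no restriction on the degree or the genus. For rational multiples of the semicircle density, Theorem \ref{th:rational} gives the answer for arbitrary $W$. The obstruction also applies to matrix-valued variables with the normalized trace, the other setting of \cite{Sol}. For example, the semicircle law multiplied by $1+\varepsilon x$, $0<|\varepsilon|<1/2$, is never such a distribution.

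The proof of necessity uses the relation between positive solutions and spectral edges that underlies Lehner's formula \cite{Le}. The construction uses Bernstein--Szeg\H o measures, approximation on Riemann surfaces, and a change of spectral parameter modelled on semicircular subordination \cite{Bi}. After the preliminaries, the paper has three sections, on the obstruction, on rational densities and on general algebraic Cauchy transforms.

\section{Preliminaries}

Let $B=M_n(\C)$ or $\C^n$. For every self-adjoint $D\in B$ and completely positive $\eta:B\to B$ there is a $B$-valued semicircular random variable $s$ with mean $D$ and variance $\eta$ \cite{Sp}. Its Cauchy transform $G_s(z)=E_B((z-s)^{-1})$ solves
\begin{equation}\label{eq:mde}
G^{-1}=z-D-\eta(G);
\end{equation}
see \cite{HRS}. The \emph{distribution} of $s$ with respect to a state $\rho$ on $B$ is the measure $\mu$ with $G_\mu(z):=\int(z-t)^{-1}d\mu(t)=\rho(G_s(z))$.

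Written as $G=z^{-1}(1+(D+\eta(G))G)$, equation \eqref{eq:mde} is a polynomial system with invertible Jacobian at $z^{-1}=0$, $G=0$. Hence $G_s$ is its only solution that is holomorphic and zero at infinity, and the entries of $G_s$ are algebraic.

For $B=\C^n$ we obtain \eqref{eq:vde}. Draw an arrow $i\to j$ when $W_{ij}>0$, and call $W$ \emph{irreducible} if every index can be reached from every index by a nonempty path. In the corresponding tree, a vertex of type $i$ has potential $a_i$, and for each arrow $i\to j$ it has a child of type $j$ joined to it with weight $\sqrt{W_{ij}}$.

\begin{definition}
A \emph{normalized germ} is a convergent series $g=z^{-1}+O(z^{-2})$ with real coefficients. Put $\Sigma g=z-a-1/g$, where $a=a(g)$ is chosen so that $\Sigma g$ vanishes at infinity. A finite family $\cF$ of normalized germs is \emph{closed} if $\Sigma g\in\cone\cF$ for every $g\in\cF$. Here $\cone\cF$ is the set of linear combinations with nonnegative coefficients. A germ is \emph{realizable} if it lies in the cone of a closed family.
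\end{definition}

By uniqueness, closed families are exactly the Cauchy transforms of $\C^n$-valued semicircular random variables. Thus $\mu$ is the distribution of such a variable if and only if $G_\mu$ is realizable. Finite unions of closed families are closed, so the realizable germs form a convex cone. If $\Sigma g$ is realizable, then so is $g$.

If $g$ is the Cauchy transform of a probability measure on $[-2,2]$, then $\Sigma g$ is the Cauchy transform of a positive measure on $[-2,2]$. When representing a measure on $[-2,2]$, we always discard the indices that cannot be reached from the support of the state. All remaining $g_i$ then come from measures on $[-2,2]$, so that
\begin{equation}\label{eq:abound}
|a_i|\le2 .
\end{equation}

\begin{definition}
A probability measure $\mu$ is \emph{regular} if $d\mu=\frac1{2\pi}h(x)\sqrt{4-x^2}\,dx$ on $[-2,2]$, where $h$ is positive on $[-2,2]$ and analytic near it.
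\end{definition}

Other intervals reduce to $[-2,2]$ by an affine change of variable. Put $z=v+1/v$. For a function $\varphi(v)$ with real coefficients, holomorphic near $|v|\le1$ and zero at $v=0$, define
\begin{equation}\label{eq:h}
h_\varphi(v+1/v)=\frac{\varphi(v)-\varphi(1/v)}{v-1/v}.
\end{equation}
Expansion in Chebyshev polynomials shows that $\varphi\mapsto h_\varphi$ is a linear bijection onto the real analytic functions on $[-2,2]$. It also shows that, for $|v|<1$, $\varphi$ is the Cauchy transform of $h_\varphi$ times the semicircle law.

For regular $\mu$, let $f$ be the function with $h_f=h$. Then $f'(\pm1)=h(\pm2)>0$, and $f$ has no zero in the closed disc other than $v=0$. Moreover
\begin{equation}\label{eq:strip}
h_{\Sigma f}=\frac{h_f}{f(v)f(1/v)}.
\end{equation}
Hence the tails of the Jacobi continued fraction, defined by
\begin{equation}\label{eq:jacobi}
f_0=f,\qquad 1/f_j=z-\alpha_j-\beta_jf_{j+1},\qquad \beta_j>0,
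\end{equation}
are again Cauchy transforms of regular measures. We use two classical facts. First, $\alpha_j\to0$ and $\beta_j\to1$ \cite{Ra}. Second, if $1/h$ is a polynomial, then $\alpha_j=0$ and $\beta_j=1$ for all large $j$ \cite[Theorem 2.6]{Sz}. In the second case $f$ is realizable, because $\{v\}$ is a closed family.

Now let $\mu$ be regular and $G_\mu$ algebraic. Let $X$ be the compact Riemann surface of $\C(z,f)$, with its complex conjugation. Let $K=\R(z,f)$ be its field of real meromorphic functions. The pair $(z,f)$ separates the points of the disc $|v|\le1$, and one of $z,1/z,f$ is a local coordinate at each of them. So a neighbourhood of this disc embeds in $X$.

Write $o$ and $e_\pm$ for the points $v=0$ and $v=\pm1$. The segment $-1\le v\le1$ lies on a component $O$ of the real locus of $X$, which is an analytic circle.

\begin{definition}
The \emph{hidden arc} $\Gamma_\pm$ is the open arc of $O$ that starts at $e_\pm$, moves away from the segment, and ends at the first pole $P_\pm$ of $z$. We consider three conditions on $\Gamma_+\cup\Gamma_-$:
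\begin{itemize}
\item[(A)] $|z|>2$ at every point;
\item[(B)] $f\neq G_\mu(z)$ at every point, poles of $f$ being allowed;
\item[(C)] $|f|\le C|z|$ for some constant $C$.
\end{itemize}
\end{definition}

Here $G_\mu$ always means the physical branch. The function $z$ need not be monotone on a hidden arc. If $h$ continues meromorphically along $\R$, however, the arcs are $\pm v>1$, condition (A) holds, and
\begin{equation}\label{eq:jump}
f-G_\mu(z)=(v-1/v)\,h(z)\quad\text{on }\Gamma_\pm .
\end{equation}

Finally, we recall the theorems of Runge and Mergelyan on a compact connected Riemann surface $X$; see \cite{FFW}.

\begin{theorem}\label{th:approx}
(i) If $\varphi$ is meromorphic near a proper compact subset $Y$ of $X$, there are meromorphic functions $\psi$ on $X$ with $\varphi-\psi$ holomorphic near $Y$ and arbitrarily small on $Y$.

(ii) Let $Y$ be a smoothly bounded closed disc together with a smooth arc attached transversally at its ends. Every $C^1$ function on $Y$ that is holomorphic in the interior is a $C^1$ limit on $Y$ of meromorphic functions on $X$.
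\end{theorem}

When the data are invariant under conjugation, averaging gives real approximants.

\section{An Obstruction on the Hidden Arcs}

The obstruction comes from following a positive solution of \eqref{eq:mde} along a real curve. It cannot lose positivity without passing through a pole.

\begin{lemma}\label{lem:min}
If $H>0$ solves \eqref{eq:mde} at a real point $z$, then the $B$-valued spectral measure of $s$ is supported in $(-\infty,z]$, and $G_s(y)\le H$ for all $y>z$.
\end{lemma}

\begin{proof}
Put $G_0=0$ and $G_{k+1}(y)=(y-D-\eta(G_k(y)))^{-1}$. These are Cauchy transforms of finitely supported positive $B$-valued measures. Each moment agrees with that of $s$ for large $k$, so the measures converge weakly to the spectral measure of $s$. For $y\ge z$, induction gives $y-D-\eta(G_k(y))\ge H^{-1}$, and hence $0<G_{k+1}(y)\le H$. So the measures are supported in $(-\infty,z)$, and both assertions follow in the limit.
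\end{proof}

\begin{theorem}\label{th:obstruction}
Let a regular measure $\mu$ be the distribution of a semicircular random variable $s$ with respect to a state $\rho$. Assume that $s$ is $\C^n$-valued, or that $s$ is $M_n(\C)$-valued and $\rho$ is faithful. Then $G_\mu$ is algebraic. On each hidden arc, up to the first pole of $f$, we have $|z|\ge2$, and $f\ne G_\mu(z)$ wherever $|z|>2$.

If $s$ is $\C^n$-valued with irreducible variance matrix, then \textup{(A), (B)} and \textup{(C)} hold.
\end{theorem}

\begin{proof}
Algebraicity was noted in Section 2. By reflection it is enough to treat $\Gamma_+$. In both cases $G_s$ is analytic and positive on $(2,\infty)$. Positive solutions $H$ of \eqref{eq:mde} have two further properties:
\begin{itemize}
\item[(a)] $H$ stays bounded if $z$ and $\rho(H)$ do;
\item[(b)] if $H\ge H'$ are positive solutions at the same $z$ and $\rho(H)=\rho(H')$, then $H=H'$.
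\end{itemize}
For faithful $\rho$ these are clear. In the $\C^n$-valued case, the inequality
\begin{equation}\label{eq:parent}
(WH)_i<z-a_i
\end{equation}
bounds every coordinate that receives an arrow, and the other coordinates lie in the support of $\rho$. This gives (a). The identity
\begin{equation}\label{eq:diff}
H_i-H_i'=H_iH_i'\,(W(H-H'))_i
\end{equation}
propagates equality along arrows, which gives (b).

Let $X'\to X$ be the compact Riemann surface generated by $z$ and the entries of $G_s$, and write $G$ for the continued function. The identity $G_s(\bar z)=G_s(z)^*$ gives $X'$ a conjugation, and $G$ is self-adjoint at real points where it is finite. The physical ray $2<z<\infty$ lifts to a real circle of $X'$. It ends at a point $e'$ over $e_+$, where $G$ is finite by (a).

Let $\gamma$ be the open arc that continues along this circle from $e'$ to the first pole of $z$ or $G$. It does not meet the physical ray, since it would first have to pass through a pole of $z$. By \eqref{eq:mde}, $G$ is invertible wherever $z$ and $G$ are finite. So $G>0$ on $\gamma$, and Lemma \ref{lem:min} gives
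\[
z\ge2,\qquad G\ge G_s(z)\qquad\text{on }\gamma .
\]

Suppose that $p\in\gamma$, $y=z(p)>2$ and $f(p)=G_\mu(y)$. By (b), $G(p)=G_s(y)$. The positive element $Y=-G_s'(y)$ satisfies $Y=G_s^2+G_s\eta(Y)G_s$. Hence the positive map $G_s\eta(\cdot)G_s$ has spectral radius less than one, and the solutions of \eqref{eq:mde} form a smooth curve near $(y,G_s(y))$. Only one point of $X'$ lies over a smooth point, so $p$ is on the physical ray. This is a contradiction.

The image of $\gamma$ in $O$ therefore starts at $e_+$ and never enters the physical ray of $X$. It meets no pole of $z$ or $f$ before its end, and by (a) it ends at one. So it covers $\Gamma_+$ up to the first pole of $f$. This proves the first assertion.

Now let $W$ be irreducible. By \eqref{eq:parent}, $0<G\le Cz$ on $\gamma$. So $\gamma$ ends at a pole of $z$ and covers $\Gamma_+$, and (C) holds. It remains to exclude $z(p)=2$ for $p\in\gamma$.

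Put $H'=G(e')$ and $J=\operatorname{diag}(H')^2W$. The spectral radius of $J$ is at most one by continuity. It equals one, since otherwise $G_\mu$ would be analytic at $2$. Let $\ell>0$ be a left Perron vector of $J$, and let $\Delta=G(p)-H'\ge0$. Pairing \eqref{eq:diff} with $\ell$ gives
\[
\sum_i\ell_iH'_i\,\Delta_i\,(W\Delta)_i=0 .
\]
With \eqref{eq:diff}, this forces $\Delta=0$. The linearization of \eqref{eq:vde} at $(2,H')$ is $(1-J)\,dg+(H')^2dz=0$. It has rank $n$, because the range of $1-J$ is $\ell^\perp$ and $\ell\cdot(H')^2>0$. So $(2,H')$ is a smooth point and $p=e'$, a contradiction. This proves (A), and with it (B).
\end{proof}

\section{Representation of Rational Densities}

In this section $h$ is a real rational function without poles on $[-2,2]$. We call it realizable if the function $\varphi$ with $h_\varphi=h$ is. By \eqref{eq:h}, $\varphi$ is rational in $v$, and its poles in $1<|v|<\infty$ correspond to the finite poles of $h$, with the same orders. It is bounded at $v=\infty$ exactly when $h(\infty)=0$.

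Let $\cE$ be the convex cone generated by the functions $1/p$, where $p$ is a polynomial positive on $[-2,2]$. Every element of $\cE$ is realizable. We use $\cE$ to absorb the small displacement of poles caused by $\Sigma$. Norms of polynomials of bounded degree are taken on their coefficients.

\begin{lemma}\label{lem:rich}
Let $q$ be a nonconstant polynomial, positive on $\R$. It has a multiple $t$, positive on $\R$, with the following property. Put $L=\{n/t:\deg n<\deg t\}$, with any norm. There is a constant $C$ such that, if $p$ has the same degree as $t$ and is close enough to it, then
\begin{equation}\label{eq:absorb}
\frac N{pt}\in\cE+\{k\in L:\|k\|\le C\|N\|\}\qquad\text{whenever }\deg N<2\deg t .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, positive means positive on $\R$. We construct $t=c_0c_1\cdots c_m$, with $c_0=q$ and the $c_i$ positive and pairwise coprime, so that for each $i$ the positive divisors of $t/c_i$ generate $\R[z]/(c_i)$ as a convex cone. Generating a finite dimensional space as a cone is an open condition on a finite set of vectors.

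Every class modulo $q$ contains a positive polynomial. Choose finitely many positive polynomials whose classes generate $\R[z]/(q)$ as a cone. Perturb them so that their product $t_0$ is squarefree and coprime to $q$.

Next take $A_i=(z-s_i)^2+1$ for $i=1,2$, where $s_1\ne s_2$ and $s_1$ is not the real part of a root of $t_0$. Then $A_1$ is nonreal at the roots of $t_0A_2$, and $A_2$ is nonreal at the roots of $A_1$. For nonreal $\zeta$ and large $l$, the numbers $1,\zeta,\dots,\zeta^l$ generate $\C$ as a cone. Choose $l$ that works for all these values. Replace the $2l$ factors of $A_1^lA_2^l$ by nearby positive quadratics that are pairwise coprime and coprime to $qt_0$. These and the quadratic factors of $t_0$ are $c_1,\dots,c_m$.

Let $c$ and $n$ have the same degree as $c_i$ and be close to it. The divisors still generate $\R[z]/(n)$ as a cone. So there is a nontrivial relation $\sum_d\lambda_d\,d=ns$, where $\lambda_d\ge0$, the $d$ are positive divisors of $t$, and $s$ is a polynomial. Then $s$ is positive, and
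\begin{equation}\label{eq:egypt}
\frac n{ct}=\sum_d\frac{\lambda_d}{s\,c\,(t/d)}\in\cE .
\end{equation}

Finally, factor $p=\prod c_i'$ with $c_i'$ close to $c_i$, and expand $N/p=N_0+\sum n_i/c_i'$ in partial fractions. Here $\deg N_0<\deg t$, and $N_0$ and the $n_i$ are $O(\|N\|)$. With $\kappa$ a large fixed multiple of $\|N\|$,
\[
\frac N{pt}=\frac{N_0-(m+1)\kappa}t+\kappa\sum_{i=0}^m\frac{c_i'+n_i/\kappa}{c_i'\,t}.
\]
The last sum lies in $\cE$ by \eqref{eq:egypt}.
\end{proof}

\begin{lemma}\label{lem:local}
With $t$ as above, $1+n/p$ is realizable whenever $\deg n<\deg p=\deg t$, the polynomial $p$ is close enough to $t$, and $n$ is small enough.
\end{lemma}

\begin{proof}
For $k\in L$, let $\varphi=\sum_{i\ge1}\varphi_iv^i$ satisfy $h_\varphi=k$, and put
\[
g=\frac{v+\varepsilon\varphi}{1+\varepsilon\varphi_1}.
\]
The product $(1+\varepsilon\varphi(v)/v)(1+\varepsilon v\varphi(1/v))$ is a rational function of $z$. Its denominator divides $t$, and its value at infinity is $1+\varepsilon\varphi_1$. Write it as $(1+\varepsilon\varphi_1)p_\varepsilon/t$. Then $p_\varepsilon$ has the same leading term as $t$, depends smoothly on $\varepsilon$, and equals $t$ at $\varepsilon=0$. By \eqref{eq:strip},
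\begin{equation}\label{eq:lin}
h_{\Sigma g}=\frac{t(1+\varepsilon k)}{p_\varepsilon}=1+\varepsilon Tk+\frac{N_\varepsilon}{p_\varepsilon t},
\end{equation}
where $Tk\in L$, $\deg N_\varepsilon<2\deg t$ and $N_\varepsilon=O(\varepsilon^2)$.

Differentiating $\Sigma g$ at $\varepsilon=0$ shows that $Tk$ corresponds to $\sum_{i\ge1}\varphi_{i+2}v^i$. Since $\varphi$ is holomorphic near the closed disc, $T^jk\to0$. So $T$ is a linear map of $L$ with spectral radius less than one. Choose a norm on $L$ for which $\|T\|<1$ and whose unit ball is a polytope, with vertices $k_1,\dots,k_r$. Let $g_1,\dots,g_r$ be the corresponding germs.

For small fixed $\varepsilon>0$, equations \eqref{eq:lin} and \eqref{eq:absorb} give $h_{\Sigma g_i}\in1+\varepsilon k_i'+\cE$ with $\|k_i'\|\le1$. Now $1+\varepsilon k_i'$ is a convex combination of the functions $1+\varepsilon k_j$. Therefore $g_1,\dots,g_r$, together with closed families for the finitely many elements of $\cE$ used, form a closed family. It follows that $1+k$ is realizable for all $k\in L$ with $\|k\|\le\varepsilon$. Apply \eqref{eq:absorb} once more, with $N=nt$.
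\end{proof}

\begin{proposition}\label{pro:nozero}
A rational function that is finite and positive on $[-2,2]$ and has no real zero is realizable.
\end{proposition}

\begin{proof}
Normalize it to give a regular measure, and let $q$ be its monic numerator. Then $q>0$ on $\R$, and we may assume that $q$ is nonconstant. Let $f_j$ be as in \eqref{eq:jacobi} and put $h_j=h_{f_j}$. For $|v|>1$, equations \eqref{eq:h} and \eqref{eq:strip} give
\[
\frac1{h_{\Sigma f_j}}=\frac{f_j(1/v)^2}{h_j}+(v-1/v)f_j(1/v).
\]
By induction, $p_j=q/h_{\Sigma f_j}$ has no finite pole, so it is a polynomial.

If $f_j$ vanishes at $v=\infty$, then $\deg h_j\le-2$, and $\deg h_{j+1}\ge\deg h_j+2$ by \eqref{eq:strip}. Otherwise $\Sigma f_j=v+O(1)$ there. In that case $h_{\Sigma f_j}(\infty)=1$, and $f_{j+1}$ does not vanish at $v=\infty$ either. So for large $j$ the polynomial $p_j$ is monic, of the same degree as $q$.

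Since $\alpha_j\to0$ and $\beta_j\to1$, the semicircle law multiplied by $q/p_j$ converges weakly to the semicircle law. This implies $p_j\to q$. Indeed, pass to a subsequence along which $p_j/\|p_j\|\to\hat p$, and take a subinterval of $[-2,2]$ on which $\hat p>0$. Weak convergence there shows that $\|p_j\|$ has a finite positive limit $\kappa$ and that $\kappa\hat p=q$.

For large $j$, Lemma \ref{lem:local} applies with $p=p_jt/q$ and $n=t-p$. So $\Sigma f_j$ is realizable, and hence so are $f_j,f_{j-1},\dots,f_0$.
\end{proof}

\begin{theorem}\label{th:rational}
Let $\mu$ be regular with $h$ rational. Let $I$ be the largest real interval containing $[-2,2]$ on which $h$ has no pole. Then $\mu$ is the distribution of a $\C^n$-valued semicircular random variable, for some $n$ and some state, if and only if $h>0$ on $I$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{th:obstruction} and \eqref{eq:jump}.

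Conversely, write $h=N/\Pi$ in lowest terms, with $N>0$ on the closure of $I$. By Proposition \ref{pro:nozero} we may assume that $N$ has a real zero, so that $I\neq\R$. Let $\theta$ be the product of the one or two linear factors vanishing at the finite ends of $I$, with $\theta>0$ on $I$. It divides $\Pi$.

For small $\delta>0$, the polynomial $N-\delta(1+\theta)$ is nonnegative on $I$. It therefore equals $S_0+\theta S_1$ for polynomials $S_0,S_1\ge0$ on $\R$ \cite[Part VI]{PS}. Then
\[
h=\frac{S_0+\delta}{\Pi}+\frac{S_1+\delta}{\Pi/\theta},
\]
and Proposition \ref{pro:nozero} applies to both terms.
\end{proof}

\section{Representation of Algebraic Cauchy Transforms}

We can now state the main result.

\begin{theorem}\label{th:main}
For a regular probability measure $\mu$, the following are equivalent.
\begin{itemize}
\item[(i)] For some $n$, the measure $\mu$ is the distribution, with respect to some state, of a $\C^n$-valued semicircular random variable with irreducible variance matrix.
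\item[(ii)] The same holds with a pure state. That is, $G_\mu=g_1$ in an irreducible system \eqref{eq:vde}.
\item[(iii)] $G_\mu$ is algebraic and satisfies \textup{(A), (B)} and \textup{(C)}.
\end{itemize}
If $G_\mu$ is algebraic and satisfies only \textup{(A)} and \textup{(B)}, then $G_\mu=g_1$ in some finite system \eqref{eq:vde}, which need not be irreducible.
\end{theorem}

The implication (ii)$\Rightarrow$(i) is trivial, and (i)$\Rightarrow$(iii) is part of Theorem \ref{th:obstruction}. For the rest of the proof, assume that $G_\mu$ is algebraic and satisfies (A) and (B). We first pass to a tail of the continued fraction. We then choose a coordinate that straightens the hidden arcs, and finally build a closed family from the families of Section 4.

\begin{lemma}\label{lem:tail}
For all large $k$, the function $F=f_k$ is finite on $\Gamma_\pm$, satisfies $\pm(F-F(e_\pm))>0$ there, and has poles at $P_\pm$.
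\end{lemma}

\begin{proof}
We treat $\Gamma_+$. Put $b_j=f_j(e_+)>0$. For $z>2$, the map $u\mapsto(z-\alpha_i-\beta_iu)^{-1}$ sends $[0,b_{i+1}]$ increasingly into $(0,b_i)$. Starting from $[l_j,u_j]=[0,b_j]$, let $[l_i,u_i]$, $i<j$, be the successive images. Then
\begin{align*}
u_i-l_i&=u_il_i\,\beta_i(u_{i+1}-l_{i+1}),\\
b_i-l_i&=b_il_i\bigl(z-2+\beta_i(b_{i+1}-l_{i+1})\bigr).
\end{align*}
Since $\beta_ib_{i+1}\le2-\alpha_i\le4$, each step multiplies the ratio $(u_i-l_i)/(b_i-l_i)$ by at most $4/(z+2)$. The interval $[l_0,u_0]$ contains $G_\mu(z)$. So at any point of $\Gamma_+$,
\[
f_j\in[0,b_j]\quad\Longrightarrow\quad f<b_0\ \text{ and }\ |f-G_\mu(z)|\le b_0\Bigl(\frac4{z+2}\Bigr)^j .
\]

On an initial part of $\Gamma_+$ we have $f>b_0$, since $f'(1)>0$. On the remaining part $\inf z>2$. There we also have $|f-G_\mu(z)|\ge cz^{-N}$ for some $c,N>0$, by (B) and because $f-G_\mu(z)$ is meromorphic at $P_+$. Hence, for large $j$, $f_j$ takes no value in $[0,b_j]$ on $\Gamma_+$.

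It follows that $1/f_j$ is finite and less than $1/b_j$ on $\Gamma_+$. By \eqref{eq:jacobi}, $f_{j+1}$ is finite and greater than $b_{j+1}$. The same holds for $f_{j+2}$, and $\beta_{j+1}f_{j+2}=z+O(1)$ has a pole at $P_+$.
\end{proof}

Fix such a $k\ge1$. We may assume that $P_+\ne P_-$, by passing to a double cover if necessary. Indeed, by the Riemann--Roch theorem there is $u\in K$ with exactly one pole on $O$, which is simple, and with no pole on the disc $|v|\le1$. Scale it so that $|u|<1$ on the disc, and adjoin $\tilde u$ with $u=2\tilde u/(1-\tilde u^2)$. This cover is branched only where $u=\pm i$, so the disc lifts. The map $u:O\to\R\cup\{\infty\}$ has degree $\pm1$, so the preimage of $O$ is a single real circle covering $O$ twice. The lifted arcs then have different endpoints. We keep the notation $X,K,O$ for the cover.

\begin{lemma}\label{lem:coord}
There are $w\in K$ with $w(o)=0$ and a closed disc $\Delta\supset\{|v|\le1\}$ in $X$, on which $f$ and $F$ are holomorphic, with the following properties.
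\begin{itemize}
\item[(i)] $w$ maps $\Delta$ onto the closed unit disc and $O$ onto $\R\cup\{\infty\}$. It is injective on a neighbourhood of $\Delta\cup O$.
\item[(ii)] Put $x=w+1/w$ and write $z=c_1x+c_2+\sigma$, where $c_1>0$, $c_2\in\R$ and $\sigma(o)=0$. Define $h^w_\varphi(x)$ by \eqref{eq:h}, with $w$ in place of $v$. Then $h^w_\sigma$ and $h^w_F$ are finite and positive on the bounded interval $I=(x(P_-),x(P_+))\supset[-2,2]$, and have poles at both of its ends.
\end{itemize}
\end{lemma}

\begin{proof}
Both $F$ and $z$ increase strictly along an initial part of $\Gamma_+$. On the rest of $\Gamma_+$ their infima exceed their values at $e_+$. So for $\lambda>1$ close to $1$, they increase on $1\le v\le\lambda$ and exceed their values at $v=\lambda$ at all later points of $\Gamma_+$. The reflected statement holds on $\Gamma_-$.

Fix $\lambda'\in(\lambda,\lambda^2)$ and put $w_0=v/\lambda$ on $|v|\le\lambda'$. Extend $w_0$ along $O$ to a smooth diffeomorphism onto $\R\cup\{\infty\}$, with $|w_0(P_\pm)|<\lambda$ and with its pole between $P_+$ and $P_-$. We first check (ii) for $w_0$.

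On the disc, $z=x/\lambda+(\lambda-1/\lambda)w_0$. So $h^{w_0}_\sigma=\lambda-1/\lambda>0$ on $[-2,2]$. Also $h^{w_0}_F>0$ there if $\lambda$ is close to $1$.

Now let $p\in\Gamma_+$ have $w_0(p)>1$, and let $p^*$ be the point where $w_0=1/w_0(p)$. Then $1<v(p^*)<\lambda$. Hence $F(p)>F(p^*)$, and $\sigma(p)-\sigma(p^*)=z(p)-z(p^*)>0$. Both differences tend to infinity at $P_+$. The same argument applies on $\Gamma_-$.

Choose $u\in K$ whose only pole on $Y=\{|v|\le\lambda'\}\cup O$ is a simple one at the pole of $w_0$. We can arrange that $w_0=u$ near that point. Apply Theorem \ref{th:approx}(ii) to $w_0-u$, add $u$ back and subtract the value at $o$. This gives $w\in K$, arbitrarily $C^1$-close to $w_0$ as a map from $Y$ to the sphere.

For a close approximation, let $\Delta$ be the preimage of the closed unit disc in $|v|\le\lambda'$. Then $w$ is injective and unramified on $\Delta\cup O$, which gives (i). Near $[-2,2]$, positivity in (ii) persists by uniform convergence of holomorphic functions. On the rest of $I$ it persists because the two differences above are bounded away from zero, while $p^*$ moves only slightly.
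\end{proof}

After an affine change of $z$, and the corresponding rescaling of $\sigma$ and the $f_j$, we have
\[
z=x+\sigma .
\]
Germs at $z=\infty$ are identified with germs at $o$. The next proposition is the main step. It uses functions that are very small on one sheet of $w$ and very large on the others. The errors made by inverting them can be written in terms of the same functions with small coefficients, and this lets a finite family close.

\begin{proposition}\label{pro:close}
Let $F_1,F_2\in K$ be holomorphic on $\Delta$ and vanish at $o$. Suppose that $h^w_{F_1}$ and $h^w_{F_2}$ are finite and positive on $I$, with poles at its ends. Then there is a finite family $\cF$ of normalized germs such that
\[
F_1,F_2\in\cone\cF,\qquad \Sigma g\in\sigma-F_1+\cone\cF\quad\text{for all }g\in\cF .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a module of functions.}
Choose a small compact neighbourhood $U$ of $\{|w|\le1\}\cup\R\cup\{\infty\}$, invariant under conjugation and not containing $\pm2i$. Its preimage in $X$ is a disjoint union of compact sets $U_0$ and $U_1$, where $U_0\supset\Delta\cup O$ is a single unramified sheet. Let $\cR$ be the ring of real rational functions of $w$ without poles on $U$, with the supremum norm on $U$. Put
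\[
\xi=\frac{w^2}{w^2+4}.
\]
The functions $\xi$, $\xi/w$, $\xi/w^2$ and $\xi x/w$ belong to $\cR$.

Let $\cM$ consist of the $\psi\in K$ such that $\psi$ has no pole on $U_0$ and $\xi\psi$ has no pole on $U_1$. It is a fractional ideal of the integral closure in $K$ of the Dedekind ring $\cR$. Hence it is a finitely generated projective $\cR$-module. So there are finitely many $m_j\in\cM$ and $\cR$-linear maps $\ell_j:\cM\to\cR$ with $\psi=\sum\ell_j(\psi)m_j$.

Each $\ell_j$ has the form $\operatorname{Tr}_{K/\R(w)}(m_j^*\,\cdot)$ with $m_j^*\in K$, the trace being the sum over the fibres of $w$. Shrinking $U$ slightly only localizes $\cR$ and $\cM$. We may therefore assume that no $m_j^*$ has a pole over $\partial U$. The maximum principle then gives
\begin{equation}\label{eq:coef}
\|\ell_j(\psi)\|\le C\Bigl(\sup_{U_0}|\psi|+\sup_{U_1}|\xi\psi|\Bigr).
\end{equation}
Also, by \eqref{eq:h} and Cauchy's estimate near $w=\pm1$, there is $c_0$ such that
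\begin{equation}\label{eq:c0}
|h^w_{w\rho}|\le c_0\sup_U|\rho|\quad\text{on }\R
\end{equation}
for every $\rho$ holomorphic near $U$.

\smallskip
\emph{Step 2: rational parts of $F_1$ and $F_2$.}
Choose $\delta>0$ with $h^w_{F_i}>3\delta$ on $I$ for $i=1,2$. View $F_i/w$ on $U_0$ as a meromorphic function of $w$, and apply Theorem \ref{th:approx}(i) on the sphere. This gives
\begin{equation}\label{eq:target}
F_i=\phi_i+2\delta w+w\tau_i,\qquad c_0\sup_{U_0}|\tau_i|<\delta/2,
\end{equation}
with $\phi_i\in\R(w)$ and $\tau_i\in K$. By \eqref{eq:c0}, $h^w_{\phi_i}$ is finite and positive on $I$ and has poles at its ends. By Theorem \ref{th:rational}, $\phi_i$ is realizable \emph{with respect to the variable $x$}. Append $\tau_1$ and $\tau_2$ to the list of the $m_j$, and index the list by $j\ge1$.

\smallskip
\emph{Step 3: separating the sheets.}
Choose a nonzero $d\in\cR$ such that no $dm_j$ has a pole on $U_1$. Choose $C_1$ such that, for all $j$,
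\[
|d|\Bigl(1+|m_j|+\sup_{U_0}|m_j|\Bigr)\le C_1\quad\text{on }U_1 .
\]
Let $M$ be large. By Theorem \ref{th:approx}(i) there are $\pi_j\in\cR$ and $E\in K$ such that
\[
\Bigl|\frac{m_j-\pi_j}{\xi^2}\Bigr|,\ \Bigl|\frac E{\xi^2}\Bigr|\le\frac1{2M^2}\ \text{ on }U_0,
\qquad |dE-3C_1|\le C_1\ \text{ on }U_1 .
\]
For $\pi_j/\xi^2$ we approximate $m_j/\xi^2$ as a function of $w$. For $E/\xi^2$ we approximate, on $X$, the function equal to $0$ near $U_0$ and to $3C_1/(d\xi^2)$ near $U_1$.

Put $y_0=ME$ and $y_j=M(E+m_j-\pi_j)$ for $j\ge1$. Then, for all $j\ge0$,
\begin{equation}\label{eq:y}
|y_j/\xi^2|\le1/M\ \text{ on }U_0,\qquad |y_j|\ge M\ \text{ on }U_1,
\end{equation}
where poles are allowed on $U_1$. Moreover $m_j=\pi_j+(y_j-y_0)/M$. Consequently, if $\psi$ is an $\cR$-linear combination of the $m_j$ with coefficients bounded independently of $M$, then
\begin{equation}\label{eq:gain}
\psi=\rho+\sum_{j\ge0}\rho_jy_j,\qquad \|\rho_j\|=O(1/M),\quad \|\rho\|\le\sup_{U_0}|\psi|+O(1/M),
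\end{equation}
with $\rho,\rho_j\in\cR$. The last bound follows by evaluating the identity on $U_0$.

\smallskip
\emph{Step 4: the family.}
Let $\Theta=\{1,\ C_2+\xi x/w,\ C_2+\xi/w\}$, with $C_2$ so large that $|\theta|\ge1$ on $U$ for $\theta\in\Theta$. For $|a|\le2$, the function $\xi(x-a)/w$ is a real combination of $\Theta$ whose coefficients have absolute sum at most some constant $C_3$. Put $A=C_3/\delta$; it does not depend on $M$. Let $\cF_0$ consist of the germs
\[
w(1+b),\qquad b=\pm A\theta y_j/\xi\quad(\theta\in\Theta,\ j\ge0).
\]
By the choice of $A$,
\begin{equation}\label{eq:cone1}
w\in\cone\cF_0,\qquad \delta w\pm(x-a)y_j\in\cone\cF_0\quad(|a|\le2).
\end{equation}

For each of these $b$, and also for $b=\pm y_j$, define $\psi_b$ by
\[
(1+b)^{-1}=1+\xi\psi_b .
\]
For large $M$, \eqref{eq:y} gives $\psi_b=O(1/M)$ on $U_0$ and $|\xi\psi_b|\le2$ on $U_1$. So $\psi_b\in\cM$, and by \eqref{eq:coef} its coefficients are bounded independently of $M$.

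Let $S$ run through the finitely many functions
\begin{equation}\label{eq:errors}
\pm w\tau_i,\qquad \pm\xi\psi_b/w,\qquad \pm(x-2)\xi\psi_b,\qquad \pm(x+2)\xi\psi_b .
\end{equation}
Apply \eqref{eq:gain} to $S/w$, and fix $M$ so large that in every case
\[
S=w\Bigl(\rho+\sum_j\rho_jy_j\Bigr),\qquad c_0\Bigl(\|\rho\|+\sum_j\|\rho_j\|\Bigr)<\delta .
\]
Choose $\kappa>c_0\|\rho\|$ and $\kappa_j>c_0\|\rho_j\|$ with $\kappa+\sum\kappa_j=\delta$. Then
\begin{equation}\label{eq:split}
\delta w+S=w(\kappa+\rho)+\frac12\sum_j\Bigl[w(\kappa_j+\rho_j)(1+y_j)+w(\kappa_j-\rho_j)(1-y_j)\Bigr].
\end{equation}
By \eqref{eq:c0} and Proposition \ref{pro:nozero}, the functions $w(\kappa+\rho)$ and $w(\kappa_j\pm\rho_j)$ are realizable with respect to $x$.

Take a family $\cG$, closed with respect to $x$ and satisfying \eqref{eq:abound}, whose cone contains all these functions as well as $\phi_1$ and $\phi_2$. Let $Q$ consist of $1$, the functions $1\pm y_j$ and their reciprocals. Put
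\[
\cF=\cF_0\cup\{r\gamma:r\in Q,\ \gamma\in\cG\}.
\]
Its members are normalized germs in $z$, because $z-x$, the $y_j$ and the $b$ all vanish at $o$. By \eqref{eq:split},
\begin{equation}\label{eq:cone2}
\delta w+S\in\cone\cF\quad\text{for every $S$ in \eqref{eq:errors}}.
\end{equation}
In particular, \eqref{eq:target} shows that $F_i-\delta w$, and hence $F_i$, lies in $\cone\cF$.

\smallskip
\emph{Step 5: closure.}
For $g=w(1+b)\in\cF_0$ we have $1/g=x-w+\xi\psi_b/w$. Therefore
\[
\Sigma g=\sigma+w-\xi\psi_b/w\ \in\ \sigma-\delta w+\cone\cF
\]
by \eqref{eq:cone2}.

For $g=r\gamma$, write $1/\gamma=x-a-\chi$ with $|a|\le2$ and $\chi\in\cone\cG$. Then
\[
\Sigma g=\sigma+r^{-1}\chi-(r^{-1}-1)(x-a).
\]
The right side vanishes at $o$, as it should, since $r-1=O(w^4)$. We have $r^{-1}\chi\in\cone\cF$ because $Q$ is closed under inversion. The factor $r^{-1}-1$ is $0$, or $\pm y_j$, or $\xi\psi_b$ with $b=\pm y_j$. By \eqref{eq:cone1}, or by \eqref{eq:cone2} and convexity in $a\in[-2,2]$, we again obtain $\Sigma g\in\sigma-\delta w+\cone\cF$.

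Since $F_1-\delta w\in\cone\cF$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\varepsilon=0$ if (C) is not assumed. If (C) holds, then $|h^w_f|\le C'h^w_\sigma$ on $I$ for some $C'>0$, and we put $\varepsilon=1/(2C')$. In either case Lemma \ref{lem:coord} lets us apply Proposition \ref{pro:close} to $F_1=\sigma-\varepsilon f$ and $F_2=f_k$. We obtain
\[
f_k\in\cone\cF,\qquad \Sigma g\in\varepsilon f_0+\cone\cF\quad(g\in\cF).
\]
Since $\Sigma f_j$ is a positive multiple of $f_{j+1}$, the family $\cF\cup\{f_0,\dots,f_{k-1}\}$ is closed. After undoing the affine change of $z$, its member $f_0$ is $G_\mu$. This proves the last assertion of the theorem.

Suppose that $\varepsilon>0$, and keep only the members reachable from $f_0$. Every member of $\cF$ has an arrow to $f_0$, and the chain $f_0\to\cdots\to f_{k-1}$ leads into $\cF$. So the resulting variance matrix is irreducible. This proves (iii)$\Rightarrow$(ii).
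\end{proof}

When the density factor $h$ has no real singularity, Theorems \ref{th:obstruction} and \ref{th:main}, together with \eqref{eq:jump}, take a simple form.

\begin{corollary}\label{cor:analytic}
Let $\mu$ be regular with algebraic Cauchy transform, and suppose that $h$ continues analytically along $\R$. Then $\mu$ is the distribution of a $\C^n$-valued semicircular random variable, for some $n$ and some state, if and only if $h>0$ on $\R$. The variance matrix can be chosen irreducible if and only if $h$ is also bounded on $\R$.
\end{corollary}

We end with some examples and with the limits of these results.

\begin{remarks}
(i) Let $h=1+\varepsilon x$ with $0<|\varepsilon|<1/2$. The measure is regular and its Cauchy transform is quadratic, but $h$ has a real zero. By Theorem \ref{th:obstruction}, it is not the distribution of any $\C^n$-valued semicircular random variable. Nor is it the distribution of any $M_n(\C)$-valued one with respect to the normalized trace.

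(ii) Let $V$ be a convex polynomial of degree at least two, normalized so that its equilibrium measure has support $[-2,2]$. By the classical formula \cite[Chapter IV]{ST}, this measure is regular, and $h$ is a positive multiple of the polynomial
\[
\int_{-2}^2\frac{V'(x)-V'(y)}{x-y}\,\frac{dy}{\sqrt{4-y^2}},
\]
which is positive on $\R$. So it is exactly the spectral measure at the root of a weighted tree with finitely many cone types.

(iii) Let $\rho(v)$ be any real algebraic function that is holomorphic near the closed unit disc and the real line, bounded on $\R$, and zero at $0$. For small $\varepsilon$, the function $f=v(1+\varepsilon\rho)$ has $h$ positive and bounded on $\R$, so it is a coordinate of an irreducible system \eqref{eq:vde}. Taking $\rho=v/\sqrt{P(v)}$, where $P$ is squarefree, positive on $\R$ and has no zeros in the closed disc, gives examples of arbitrarily large genus.

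(iv) The variance matrices constructed here are in general not symmetric, and we give no bound on $n$. For the normalized trace we have proved only a necessary condition. For reducible $W$, our necessary and sufficient conditions agree in the cases of Theorem \ref{th:rational} and Corollary \ref{cor:analytic}, but a gap remains in general. Measures with several bands, atoms or cusps are not treated.
\end{remarks}

\end{document}
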